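# On the smoothed complexity of minimizing weighted completion time with deadlines and unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact algorithms for scheduling $n$ tasks with hard deadlines on one machine so as to minimize the sum of weighted completion times. Processing times and deadlines are chosen by an adversary, and only the weights are independently perturbed. For polynomially bounded data and a constant level of noise, we give a polynomial-space algorithm whose running time is subexponential with high probability. It is $2^{\tilde O(n^{2/3})}$ for weights of either sign under absolute noise, and $2^{\tilde O(\sqrt n)}$ for nonnegative weights under absolute or relative noise. Under the randomized exponential time hypothesis, time $2^{n^{\Omega(1)}}$ is needed even for uniformly random signed weights, and time $2^{\Omega(n)}$ is needed for negative weights under relative noise. The algorithm rests on a structural theorem for optimal schedules, which is proved by task splitting.

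*Keywords:* Scheduling; Single machine; Deadlines; Smoothed analysis; Exact algorithms

## 1. Introduction

Let $T=\{1,\dots,n\}$ be a set of tasks for a single machine that becomes available at time zero. Task $j$ must run without interruption for $p_j$ time units and must finish by its deadline $d_j$. Both numbers are positive integers. The task also has an integer weight $w_j$ of either sign, and idle time is allowed. Problem $P$ asks for feasible completion times $C_j$ that minimize $\sum w_jC_j$. We write $D=\max_j d_j$.

With nonnegative weights, $P$ is the classical problem $1|\bar d_j|\sum w_jC_j$ of Smith [18]. With negative weights it contains $1|r_j|\sum w_jC_j$, by reversal of time. Both are strongly NP-hard (Lenstra et al. [16]). Posner [17] and Belouadah et al. [5] solved them by enumeration, using bounds obtained by splitting tasks. The signed problem was treated by Bard et al. [2] and by Dell'Amico, Martello and Vigo [7]. The latter extended the splitting bound to signed weights, and observed that the behavior of their algorithms depends on how many equivalent solutions an instance has.

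The known guarantees come from dynamic programming over subsets [13]. Up to polynomial factors they are $2^n$ for nonnegative weights, and $3^n$ or $2^nD^{O(1)}$ when idle time matters (see [7,20]). The $2^n$ barrier has been broken for unweighted sequencing with precedence constraints (Cygan et al. [6]). For bin packing, which can be encoded in $P$, Dhar et al. [8] break it assuming the asymptotic rank conjecture.

Smoothed analysis [19] asks whether such hardness survives a random perturbation of the data. Beier and Vöcking [3] proved that the knapsack problem becomes polynomial when the profits are perturbed. They also showed that, for linear binary problems, polynomial smoothed complexity requires a randomized pseudo-polynomial algorithm [4]. This leaves open what perturbation does to a strongly NP-hard problem such as $P$. We use a discrete form of their model.

**Definition 1.** Let $\phi\ge1$, and let integer *scales* $s_1,\dots,s_n\ge n$ be given with the instance. The weights are *$\phi$-smooth* if they are independent random integers with $|w_j|\le s_j$ and $\Pr[w_j=v]\le\phi/s_j$ for every $v$. The processing times and deadlines are fixed before the weights are drawn.

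A common scale models absolute noise. Arbitrary scales also cover relative noise: moving each nominal weight uniformly by up to a fraction $\delta<1$ of its own size gives $\phi=2/\delta$. The condition $s_j\ge n$ only fixes the precision of the weights.

Below, $\tilde O$ hides powers of $\log(D\max_j s_j)$. We give a deterministic polynomial-space algorithm that always returns an optimal schedule. For $\phi$-smooth weights, with probability at least $1-2^{-\sqrt n}$, its running time is

* $2^{\tilde O(\phi^{1/3}n^{2/3})}$ for weights of either sign with a common scale;
* $2^{\tilde O(\sqrt{\phi n})}$ if, in addition, $p_{\max}/p_{\min}$ is bounded;
* $2^{\tilde O(\sqrt{\phi n})}$ for nonnegative weights with arbitrary scales.

For polynomially bounded data these bounds are subexponential even when the noise level $1/\phi$ is only $n^{-1+\varepsilon}$. We know of no earlier subexponential bound for $P$, or for either classical special case, with adversarial processing times and deadlines.

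Under the randomized exponential time hypothesis we also prove two limits. Uniformly random signed weights require time $2^{n^{\Omega(1)}}$, so their complexity lies strictly between polynomial and exponential. Negative weights with arbitrary scales require time $2^{\Omega(n)}$, already for $\phi=2$. Thus, under relative noise, the problem of [7] is much harder than the problem of [17].

The main difficulty is that pairwise interchanges may be of no use. The standard rule puts $j$ before $i$ when $p_j\le p_i$, $d_j\le d_i$ and $w_j\ge w_i$. It never applies if longer tasks have earlier deadlines. We instead interchange pieces of many tasks at once, and show that joining the pieces has a cost that does not depend on the number of interchanges. An optimal schedule can therefore be cut into two parts that have a short description. This resembles the core of a knapsack problem [1,10], with a staircase in place of a single critical ratio.

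Section 2 proves the interchange bound, and Section 3 derives the short descriptions. Section 4 gives the algorithm. It also shows that, under further restrictions, the dynamic program of [7] is itself subexponential. The lower bounds are in Section 5.

Throughout, the instance is feasible, $D\ge2$, and $d_1\le\dots\le d_n$. Feasibility implies $n\le D$. The *ratio* of task $j$ is $\rho_j=w_j/p_j$.

## 2. Task splitting

For $X\subseteq T$ and integers $0\le a\le b\le D$, *subproblem* $(X,a,b)$ asks for an optimal schedule of $X$ within $(a,b]$. For a fixed sequence, the completion times are subject to difference constraints with integer data. Hence a feasible subproblem has an optimal schedule with integer times.

A *split schedule* $\sigma$ may process each task in finitely many pieces, all of which meet its deadline. Let $f_j(t)$ be the fraction of task $j$ processed by time $t$, and put

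$$\Phi_\sigma(t)=\sum_{j\in X}w_jf_j(t),\qquad z(\sigma)=\sum_{j\in X}w_j\Bigl(b+\frac{p_j}{2}-\int_a^b f_j(t)\,dt\Bigr).\tag{1}$$

An unsplit task contributes exactly $w_jC_j$ to $z(\sigma)$. In general, $z(\sigma)$ equals the objective of the split problem plus the correction term $CBRK$ of [7,17]. Minimizing $z$ amounts to maximizing $\int\Phi_\sigma$.

Smith's *backward rule* [18] builds an unsplit schedule without idle time. Let $u$ be the total length of the unscheduled tasks. Among those with deadline at least $u$, the rule chooses one of minimum ratio, completes it at $u$, and repeats.

**Lemma 1.** *Consider tasks of total length $L$ that have a split schedule in $(0,L]$. Suppose that their lengths are at most $q$ and their ratios lie in $[\rho^-,\rho^+]$. Then the backward rule gives a feasible schedule $\gamma$, and*

$$\Phi_\gamma(x)\ge\Phi_\sigma(x)-q(\rho^+-\rho^-)$$

*for every split schedule $\sigma$ in $(0,L]$ and every $x\in[0,L]$.*

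**Proof.** A set of total length $u$ that has a split sch9edule contains a task with deadline at least $u$. So the rule never fails.

Fix $\theta$, and call a task *low* if its ratio is at most $\theta$. Let $\ell_\sigma(\theta)$ be the time that $\sigma$ spends on low tasks in $(x,L]$. We claim that $\ell_\gamma(\theta)\ge\ell_\sigma(\theta)-q$.

This is clear if $\gamma$ processes only low tasks after $x$. Otherwise let $e>x$ be the first time after $x$ at which $\gamma$ completes a task that is not low. By the choice made at $e$, every low task with deadline at least $e$ lies entirely after $e$ in $\gamma$. So in $(e,L]$ the schedule $\gamma$ spends at least as much time on low tasks as $\sigma$ does. In $(x,e]$ it spends all but at most $q$ time units on them. This proves the claim.

Since there is no idle time, the weight that $\sigma$ processes after $x$ is

$$\rho^+(L-x)-\int_{\rho^-}^{\rho^+}\ell_\sigma(\theta)\,d\theta.$$

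The same formula holds for $\gamma$. Both schedules process the same total weight, so the lemma follows. □

**Definition 2.** For powers of two $q$ and $s$, the *group* with parameters $(q,s)$ consists of the tasks with $q/2<p_j\le q$ and $s/2<s_j\le s$. The number of nonempty groups is $\Gamma$.

Let $\sigma$ be a split schedule and $G$ a group. A *$G$-rearrangement* of $\sigma$ is a split schedule that has the same idle time as $\sigma$ and agrees with it on all tasks outside $G$. The *gain* $g_G(t)$ is the supremum of $\Phi_{\sigma'}(t)-\Phi_\sigma(t)$ over all $G$-rearrangements $\sigma'$.

We have $\Gamma\le(2+\log_2D)(2+\log_2\max_js_j)$. The gain is nonnegative, and it is continuous because it is a supremum of uniformly Lipschitz functions. It can be positive in an optimal schedule, since rearrangements may split tasks. We now show that it is small on average.

**Theorem 1.** *Let $\sigma$ be an optimal schedule of $(X,a,b)$, and let $N_X=\sum_{j\in X}\max\{0,-w_j\}$. For every group $G$ with parameters $(q,s)$,*

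$$\int_a^b g_G(t)\,dt\le 5s(b-a)+qN_X.\tag{2}$$

**Proof.** Let $U$ be the set of times at which $\sigma$ processes tasks of $G$, and let $x(t)$ be the length of $U\cap(a,t]$. The map $x$ contracts $U$ to an interval $(0,L]$. Give each $j\in G\cap X$ the contracted deadline $x(d_j)$. The $G$-rearrangements of $\sigma$ then correspond to the split schedules of $G\cap X$ in $(0,L]$.

All ratios in $G$ lie in $[-2s/q,2s/q]$. Apply Lemma 1 to the contracted instance and map the resulting schedule back into $U$. We obtain a single $G$-rearrangement $\sigma_1$ with $\Phi_{\sigma_1}(t)\ge\Phi_\sigma(t)+g_G(t)-4s$ for all $t$. Hence

$$z(\sigma_1)\le z(\sigma)-\int_a^b g_G(t)\,dt+4s(b-a).\tag{3}$$

Next we join the pieces. The *span* of $j\in G\cap X$ is the interval from the start of its first piece in $\sigma_1$ to the end of its last piece. The spans are disjoint, because no task is split in the contracted schedule. Each task outside $G$ lies within one span or outside all of them.

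In each span, process $j$ in one piece at the right end, and shift the other tasks and the idle time of the span to the left. No completion time increases. The result $\sigma_2$ is therefore a feasible unsplit schedule in $(a,b]$.

For $j\in G\cap X$, the function $f_j$ changes only on the span of $j$, and by at most one. By (1), these tasks together increase $z$ by at most $s(b-a)$. A task outside $G$ moves left by at most $q$, which increases $z$ only if its weight is negative. Thus

$$z(\sigma_2)\le z(\sigma_1)+s(b-a)+qN_X.$$

Combining this with (3) and $z(\sigma)\le z(\sigma_2)$ gives (2). □

The joining step moves tasks only to the left. This preserves all deadlines, and it explains why negative weights alone appear in (2).

## 3. Structure of optimal schedules

Write $j\preceq i$ if $j$ and $i$ belong to the same group, $j\le i$ and $\rho_j\ge\rho_i$. This is a partial order. Optimal schedules need not respect it, but we show that they nearly do so at a suitable cut.

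**Definition 3.** For $S\subseteq Y\subseteq T$, let $\mathrm{Up}_Y(S)$ be the set of $i\in Y$ such that $j\preceq i$ for some $j\in S$. A set $B$ is *$k$-simple in $Y$* if

$$B=\mathrm{Up}_Y(S)\,\triangle\,E\quad\text{for some } S,E\subseteq Y\text{ with }|S|+|E|\le k,$$

where $\triangle$ denotes symmetric difference.

There are at most $(2n+1)^k$ such pairs $(S,E)$.

Let $G$ have parameters $(q,s)$, and let $r\in\{1,\dots,n\}$. The *level* of $j\in G$ at resolution $r$ is

$$\lambda_j=\lfloor rq\rho_j/s\rfloor\in\{-2r,\dots,2r\}.$$

A subset of $G$ is *ascending* if its levels are nondecreasing in the task index. Let $\chi_G(r)$ be the maximum size of an ascending subset. It is the length of a longest nondecreasing subsequence, so it can be computed in polynomial time.

The next proof deletes a maximal matching of violated pairs, a device familiar from monotonicity testing [9].

**Lemma 2.** *Let $\sigma$ be a split schedule and $t$ a time. Let $A,B\subseteq G$, where the tasks of $A$ are processed entirely before $t$ and those of $B$ entirely after $t$. For every $r$, the set $B$ is $k$-simple in $A\cup B$ with*

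$$k=4r\,g_G(t)/s+3\chi_G(r).$$

**Proof.** Call $(i,j)\in A\times B$ an *inversion* if $j<i$ and $\lambda_j\ge\lambda_i+2$. For an inversion we have $d_j\le d_i$ and $\rho_j-\rho_i>s/(rq)$.

Take a maximal family of disjoint inversions, and let $\mu$ be its size. In each of them, interchange $q/2$ time units of $i$ with $q/2$ time units of $j$. This meets both deadlines and increases $\Phi_\sigma(t)$ by at least $s/(2r)$. All the interchanges can be made together, so $2\mu\le4r\,g_G(t)/s$.

Delete these $2\mu$ tasks. The remaining sets $A'$ and $B'$ have no inversion. Let $S$ be the set of minimal elements of $B'$ under $\preceq$. The ratios in $S$ increase with the index, so $|S|\le\chi_G(r)$. Also $B'\subseteq\mathrm{Up}_{A\cup B}(S)$.

For $i\in A'\cap\mathrm{Up}_{A\cup B}(S)$, put

$$\theta(i)=\max\{\lambda_j: j\in B',\ j\le i\}.$$

Then $\lambda_i\le\theta(i)$, because some $j\in S$ has $j\preceq i$. Moreover $\lambda_i\ge\theta(i)-1$, because there is no inversion. The function $\theta$ is nondecreasing. So the tasks with $\lambda_i=\theta(i)$ form an ascending set, and so do those with $\lambda_i=\theta(i)-1$.

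It follows that $\mathrm{Up}_{A\cup B}(S)$ and $B$ differ in at most $2\mu+2\chi_G(r)$ tasks. □

We now define the parameter that governs the running time. Let $N=N_T$, and let $\nu=\max_j\max\{0,-\rho_j\}$. For a nonempty group $G$ with parameters $(q,s)$, put

$$\beta_G(m)=5+\min\Bigl\{\frac{2N}{ms},\frac{\nu q}{s}\Bigr\},$$

$$k_G=\max_{1\le m\le|G|}\ \min\Bigl\{m,\ \min_{1\le r\le n}\bigl(12\,\Gamma r\beta_G(m)+3\chi_G(r)\bigr)\Bigr\},\qquad k^*=\sum_Gk_G.\tag{4}$$

The number $k^*$ lies in $[1,n]$ and is computable in polynomial time. The following theorem holds for all weights with $|w_j|\le s_j$, random or not.

**Theorem 2.** *Let $\sigma$ be an optimal schedule of $(X,a,b)$ with integer times, where $X\ne\emptyset$. There is an interval $(u,v]\subseteq(a,b]$ with integer endpoints such that:*

*(i) $(u,v]$ is the processing interval of a task or an idle interval of length one;*

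*(ii) both $u-a$ and $b-v$ are at most $\frac23(b-a)$;*

*(iii) the tasks processed after $v$ form a $k^*$-simple set in the set of tasks processed outside $(u,v]$.*

**Proof.** Let $G$ be a group that meets $X$, and put $m_G=|G\cap X|$. We have $b-a\ge m_Gq/2$ and $N_X\le\min\{N,\nu(b-a)\}$. By Theorem 1, the average of $g_G$ over $(a,b]$ is at most $s\beta_G(m_G)$.

The sum of $g_G(t)/(s\beta_G(m_G))$ over these groups is therefore a nonnegative function with average at most $\Gamma$. Choose $t$ in the middle third of $(a,b]$ at which the sum is at most $3\Gamma$. Let $(u,v]$ be the processing interval or idle unit interval that contains $t$. Then (i) and (ii) hold.

For each group, the tasks after $v$ can be listed in $E$, which takes at most $m_G$ entries. By Lemma 2, they also have a description with at most $12\,\Gamma r\beta_G(m_G)+3\chi_G(r)$ entries, for every $r$. Thus $k_G$ entries suffice. Tasks of different groups are incomparable, so the union of these descriptions proves (iii). □

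Randomness is needed only to bound the ascending sets. We adapt the first-moment argument for increasing subsequences [12].

**Lemma 3.** *Let the weights be $\phi$-smooth, and fix $r\in\{1,\dots,n\}$. With probability at least $1-2^{-\sqrt n}$, every group satisfies*

$$\chi_G(r)\le4r+88\,\phi n/r.$$

**Proof.** The groups do not depend on the weights. Prescribing $\lambda_j$ confines $w_j$ to an interval of length at most $s/r$. Since $r\le n\le s$, this interval contains at most $2s/r$ integers. As $s_j>s/2$, each level has probability at most $4\phi/r$.

Put $k=\lceil4r+88\phi n/r\rceil$. There are $\binom{k+4r}{k}\le4^k$ nondecreasing sequences of $k$ levels. By independence, $G$ has an ascending subset of size $k$ with probability at most

$$\binom nk\,4^k\Bigl(\frac{4\phi}{r}\Bigr)^k\le\Bigl(\frac{16e\,\phi n}{rk}\Bigr)^k\le2^{-k}.$$

We have $k\ge2\sqrt{352n}$, and there are at most $n$ groups. A union bound completes the proof. □

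**Theorem 3.** *Let the weights be $\phi$-smooth. Each of the following holds with probability at least $1-2^{-\sqrt n}$.*

*(a) If the scales are equal, then $k^*=O(\Gamma^2\phi^{1/3}n^{2/3})$.*

*(b) If the scales are equal and $p_{\max}/p_{\min}=O(1)$, then $k^*=O(\sqrt{\phi n})$.*

*(c) If the weights are nonnegative, then $k^*=O(\Gamma^2\sqrt{\phi n})$.*

**Proof.** Since $k^*\le n$, we may assume that $\phi\le n$.

(a) Put $K=\phi^{1/3}n^{2/3}\le n$ and $r=\lceil K^2/n\rceil$. Then $r\le2K^2/n\le2K$ and $\phi n/r\le K$. Lemma 3 gives $\chi_G(r)\le96K$ for all groups.

In (4), a value $m\le K$ contributes at most $K$. For $m>K$, the inequality $N\le ns$ gives $\beta_G(m)\le7n/K$, and hence $r\beta_G(m)\le14K$. So $k_G=O(\Gamma K)$.

(b), (c) In case (b) we have $\nu\le s/p_{\min}$, $q<2p_{\max}$ and $\Gamma=O(1)$. In case (c) we have $\nu=0$. In both cases $\beta_G(m)=O(1)$. Taking $r=\lceil\sqrt{\phi n}\rceil$ gives $k_G=O(\Gamma\sqrt{\phi n})$. □

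## 4. Exact solution

### 4.1. Branching on simple sets

We use the divide-and-conquer scheme of Gurevich and Shelah [11] with two changes. The recursion divides the time interval instead of halving the number of tasks, and it tries only simple sets. The algorithm computes $k^*$ and calls CUT$(T,0,D)$. It does not need to know $\phi$.

**Procedure CUT$(X,a,b)$**

*Step 0 (trivial cases).* If $X=\emptyset$, return the empty schedule. Otherwise, if $a=b$, report failure.

*Step 1 (branching).* Enumerate all choices of:

* an interval $(u,v]\subseteq(a,b]$ with integer endpoints $u<v$ and $\max\{u-a,b-v\}\le\frac23(b-a)$;
* its content, which is a task $j\in X$ with $p_j=v-u$ and $d_j\ge v$, or idle time if $v-u=1$;
* a set $B$ that is $k^*$-simple in $Y$, where $Y$ is the set of remaining tasks of $X$.

*Step 2 (recursion).* For each choice, call CUT$(Y\setminus B,a,u)$ and CUT$(B,v,b)$. If both succeed, combine their schedules with the content of $(u,v]$.

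*Step 3 (selection).* Return the cheapest schedule obtained, or report failure if there is none.

**Theorem 4.** *The algorithm solves $P$ exactly in polynomial space. Its running time is $2^{O(k^*\log^2D)}$ times a polynomial in the input length.*

**Proof.** Every schedule returned is feasible. We show by induction on $b-a$ that CUT solves every feasible subproblem optimally. This is clear if $X=\emptyset$.

Otherwise take an optimal schedule with integer times. Step 1 includes the choice given by Theorem 2. Both resulting subproblems are feasible and have shorter intervals, so they are solved optimally. The combined schedule therefore costs no more than the optimal one.

By the condition on $u$ and $v$, the recursion has depth $O(\log D)$. Each call makes at most $2D(n+1)(2n+1)^{k^*}$ further calls. Since $n\le D$, the time bound follows. Each active call stores only its current choice and a constant number of schedules. □

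Theorems 3 and 4 give the main result.

**Corollary 1.** *For arbitrary processing times and deadlines and $\phi$-smooth weights, the algorithm solves $P$ in polynomial space. With probability at least $1-2^{-\sqrt n}$, its running time is*

*(a) $2^{\tilde O(\phi^{1/3}n^{2/3})}$ if the scales are equal;*

*(b) $2^{\tilde O(\sqrt{\phi n})}$ if the scales are equal and $p_{\max}/p_{\min}=O(1)$;*

*(c) $2^{\tilde O(\sqrt{\phi n})}$ if the weights are nonnegative.*

Parts (a) and (b) also apply to $1|r_j|\sum w_jC_j$ with nonnegative weights. Some optimal schedule for that problem ends by $H=\max_j r_j+\sum_jp_j$. Reflecting $(0,H]$ turns it into $P$ with deadlines $H-r_j$ and weights $-w_j$, and changes the objective only by a constant.

### 4.2. Dynamic programming

The dynamic program of [7] has a state $(X,t)$ for a set $X$ that is scheduled first and ends at time $t$. Its Criterion 9 discards a partial schedule if its cost, plus the splitting bound for $T\setminus X$ after $t$, is at least the incumbent value $UB$. This test alone yields a subexponential number of sets when the tasks have comparable lengths and the horizon is not much longer than the total work.

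To obtain an incumbent, add $D-\sum p_j$ dummy tasks of length one, weight zero and deadline $D$, and apply the backward rule. Reading the dummy tasks as idle time gives a feasible schedule $\gamma$.

**Theorem 5.** *Let the weights be $\phi$-smooth with a common scale $s_0$. Suppose that $p_{\max}\le\kappa p_{\min}$ and $D\le\kappa\sum p_j$ for a constant $\kappa$, and that $UB\le z(\gamma)$. With probability at least $1-2^{-\sqrt n}$, at most*

$$D\cdot2^{O(\phi^{1/2}n^{3/4}\log n)}$$

*states pass Criterion 9.*

**Proof.** We may assume that $\phi\le n$. Let $\Phi^*(t)$ be the supremum of $\Phi_\sigma(t)$ over all split schedules of $T$. Applying Lemma 1 with the dummy tasks gives $\Phi_\gamma\ge\Phi^*-2\kappa s_0$.

Suppose that $(X,t)$ passes the test. Append to its partial schedule the split schedule of $T\setminus X$ that defines the bound. This gives a split schedule $\sigma$ with $z(\sigma)\le z(\gamma)$. By (1), the function $\Delta=\Phi^*-\Phi_\sigma$ satisfies

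$$\int_0^D\Delta\le2\kappa s_0D.$$

This function is nonnegative, vanishes at $0$ and $D$, and has Lipschitz constant $2s_0/p_{\min}$. So its integral is at least $\Delta(t)^2p_{\min}/(2s_0)$. Since $D\le\kappa^2np_{\min}$, we obtain $\Delta(t)=O(s_0\sqrt n)$.

There are $O(1)$ groups, and each has $g_G(t)\le\Delta(t)$. Apply Lemmas 2 and 3 with $r=\lceil\phi^{1/2}n^{1/4}\rceil$. They show that $T\setminus X$ is $k$-simple in $T$ with $k=O(\phi^{1/2}n^{3/4})$. There are at most $(2n+1)^k$ such sets and $D+1$ values of $t$. □

## 5. Lower bounds on the running time

The randomized exponential time hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT in time $2^{c_0n_0}$, where $n_0$ is the number of variables. By the sparsification lemma [14] and the usual replacement of a variable by a cycle of copies, it implies a lower bound of $2^{\Omega(M)}$ for formulas with $M$ clauses, at most three literals per clause and at most three occurrences per variable.

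We first pass to a packing problem. Reductions of this kind are standard (see [15]). We include one because we need both linearly many items and polynomially bounded sizes.

**Lemma 4.** *From such a formula one can construct, in polynomial time, $m=\Theta(M)$ items and $h\le m$ bins. Their sizes and capacities are positive integers with the same total $V=M^{O(1)}$. The items can fill all bins exactly if and only if the formula is satisfiable.*

**Proof.** The variable–clause incidence graph is bipartite with degrees at most three, so it has a proper edge coloring with three colors. Number its vertices and edges.

A *pattern* at a vertex assigns a bit to each incident edge. At a clause we allow every pattern that is not all zero. At a variable we allow two patterns, one for each truth value, in which each edge receives the complement of the value of its literal. The formula is satisfiable exactly when allowed patterns can be chosen so that every edge receives different bits at its two ends.

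We use vectors with a block of three coordinates for each color and one further block of two coordinates. Unspecified entries are zero.

* Edge $e$ has two items, with $(1,e,0)$ and $(1,e,1)$ in the block of its color.
* Each allowed pattern $\pi$ at a vertex $u$ has one item. It has $(1,u)$ in the last block, and $(0,0,1-\pi(e))$ in the block of each incident edge $e$.
* Vertex $u$ has one bin. It has $(1,u)$ in the last block, and $(1,e,1)$ in the block of each incident edge $e$.

Read the vectors as integers in a base larger than every coordinate total of the items and of the bins. Let the coordinate that counts pattern items be the most significant. There are more pattern items than vertices, so the total size exceeds the total capacity. Add one bin whose capacity is the difference.

There are no carries. Hence the bin of $u$ is filled exactly if and only if it holds the item of one allowed pattern $\pi$ at $u$ and, for each incident edge $e$, the item of $e$ with bit $\pi(e)$. The two ends of an edge must use different items. Once the vertex bins are filled, the remaining items fill the last bin. □

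**Theorem 6.** *Assume rETH. There is a constant $c>0$ for which the following hold, even when all data are polynomially bounded in $n$.*

*(a) Let the weights be independent and uniform on $\{-n,\dots,n\}$. No algorithm solves $P$ in time $2^{n^c}$ with probability at least $1/2$ for all processing times and deadlines.*

*(b) Let each $w_j$ be independent and uniform on the integers in $[-s_j,-s_j/2]$. No algorithm solves $P$ in time $2^{cn}$ with probability at least $1/2$ for all processing times, deadlines and scales.*

**Proof.** Take the instance of Lemma 4. Let $y_l$ be the total capacity of the first $l$ bins, and put $Z=Vm+2$. Set $Q=8Z$ for (a) and $Q=1$ for (b). Define

$$n=m+(h-1)Q,\qquad H=2hQnZ,\qquad D=HV+hQ.$$

An item of size $v$ becomes a task of length $Hv$ with deadline $D$. For each $l=1,\dots,h-1$, add $Q$ *guards* of length one with deadline $Hy_l+hQ$. In (b), the items have scale $n$ and the guards have scale $2nZ$.

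In both cases, item weights have absolute value at most $n$, and all weights have absolute value at most $2nZ$. Call the weights *good* if, for every $l$, the negative guards of index $l$ have total absolute weight at least $nZ$.

In (b) the weights are always good. In (a), the variable $\max\{0,-w_j\}/n$ lies in $[0,1]$ and has mean at least $1/4$. By Hoeffding's inequality, the weights are good with probability at least $1-he^{-Q/32}=1-o(1)$.

In a feasible schedule, let $x_j$ be the total size of the items completed by time $C_j$. Only $hQ$ units of $(0,D]$ are not spent on items, so

$$C_j=Hx_j+\xi_j,\qquad 0\le\xi_j\le hQ<H.$$

A guard of index $l$ must therefore have $x_j\le y_l$. Say that it is *in place* if $x_j=y_l$. If every index has a guard in place, these guards divide the items into an exact filling of the bins.

Now suppose that an exact filling exists and the weights are good. Define a reference schedule without idle time. It starts with the guards of nonnegative weight. It then processes the items bin by bin, with the negative guards of index $l$ immediately after bin $l$. This schedule is feasible, and it gives each guard the smallest possible value of $w_jx_j$.

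Compare it with any feasible schedule in which some index has no guard in place.

* The terms $Hw_jx_j$ of the guards increase by at least $HnZ$ in total.
* The terms $Hw_jx_j$ of the items decrease by at most $HnVm$ in total.
* The terms $w_j\xi_j$ decrease by at most $hQ\cdot2n^2Z=Hn$ in total.

The net increase is at least $Hn(Z-Vm-1)>0$. Hence every optimal schedule reveals an exact filling.

We can thus test satisfiability by drawing the weights, running the algorithm within its time bound, and checking its output for an exact filling. This test never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/2-o(1)$.

All data are polynomially bounded in $n$. We have $n=M^{O(1)}$ in (a) and $n=O(M)$ in (b). For sufficiently small $c$, either algorithm contradicts rETH. □

The distribution in (a) is $1$-smooth with a common scale. Its complexity therefore lies between $2^{n^c}$ and $2^{\tilde O(n^{2/3})}$. The distribution in (b) is $2$-smooth. By Corollary 1(c), reversing the signs of its weights lowers the complexity from $2^{\Omega(n)}$ to $2^{\tilde O(\sqrt n)}$.

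## 6. Conclusion

For polynomially bounded data, the exponential difficulty of $P$ does not survive small absolute perturbations of the weights, whatever the processing times and deadlines are. Under rETH, a stretched exponential remains necessary for signed weights, and relative perturbations separate negative weights from nonnegative ones.

The upper bounds hold with high probability and are not claimed in expectation. They contain sizable logarithmic factors, and we have not tested the algorithm computationally. The exact exponent for uniformly random signed weights remains open. So does the existence of a superpolynomial lower bound for nonnegative weights with constant $\phi$.
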